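# Convex Q-Learning with ε-Greedy Training: Mean-Square Expansions without Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex Q-learning approximates a Q-function by solving a linear program built from $N$ observed transitions. For a fixed training policy, Lu and Meyn proved a central limit theorem (CLT), and showed that a projected estimate has scaled error covariance $\Sigma_\theta+O(N^{-1/2})$. This paper strengthens their theorem in four ways. (i) The remainder is $O(1/N)$, and there is an expansion to all orders in $1/N$. (ii) Projection is unnecessary for almost every choice of discount factor, basis and test functions, though not for every choice. (iii) The training input may be $\varepsilon$-greedy, subject to explicit conditions on two deterministic flows. This includes limits at which the greedy policy is not unique, where the covariance formula changes. (iv) The covariance is in general not minimal, and a deterministic exploration schedule attains the information bound.

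## 1 Introduction

Q-learning with function approximation need not converge, which has renewed interest in methods based on Manne's linear program [2]. Lu and Meyn [1] brought one such method, convex Q-learning (CvxQ), to Markov decision processes. Their main result [1, Props. 4.2 and A.1] states that the estimate $\theta_N$ converges almost surely to a vector $\theta^*$, with

$$
\sqrt N\,\tilde\theta^r_N\xrightarrow{\rm dist}N(0,\Sigma_\theta),\qquad N\,\mathsf E[\tilde\theta^r_N(\tilde\theta^r_N)^\top]=\Sigma_\theta+O(N^{-1/2}). \tag{1}
$$

Here $\tilde\theta_N^r=\theta_N^r-\theta^*$, and $\theta_N^r$ is the projection of $\theta_N$ onto a box $[-r,r]^d$ with $r>\|\theta^*\|_\infty$.

Three questions are left open in [1]. The analysis excludes $\varepsilon$-greedy training. The mean-square error of $\theta_N$ itself is not controlled. Minimality of $\Sigma_\theta$ is suggested but not proved. The contributions of this paper are as follows.

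**i)** In the setting of [1], the remainder in (1) has a complete expansion in integer powers of $1/N$. The expansion holds for the unprojected estimate under an arithmetic condition, satisfied by all algebraic data and by almost all real data. Without that condition, every moment of $\theta_N$ can be unbounded in $N$.

**ii)** The theorem is extended to $\varepsilon$-greedy training in Prop. 4.2. For $\varepsilon$ near one, this needs no new stability hypothesis. For general $\varepsilon$ the limit may have tied actions. The estimated differences between tied actions then have mean square $O(N^{-2})$, and an oblique projection enters the covariance.

**iii)** Prop. 4.3 identifies the minimal covariance and gives a model-free input that attains it.

**Comparison with existing literature.** Limit laws for sampled optimization problems appear in [3, 4, 5]. These allow degeneracies that are excluded here, but the solution does not feed back into the data. Under a fixed training policy, tied actions lead to non-Gaussian limits [6].

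For recursive $\varepsilon$-greedy Q-learning, Gopalan and Thoppe [7] describe the possible limits, including sliding modes, through a differential inclusion; see also [8]. The CLT for controlled Markov noise in [9] requires a smooth mean field. Discontinuous mean fields are treated in [10], and singular Gaussian limits on an active manifold in [11].

The closest precedent for ii) is the work of Hu, Zhang and He [12] on biased-coin designs. They show that a discontinuous allocation rule keeps one scalar imbalance at $o_P(\sqrt N)$, and deduce a CLT. Their responses are independent, and their switching surface attracts by construction. Here there are several interacting surfaces and controlled Markov noise. The local CLT does not assume attraction, and the global result bounds all moments of the imbalance.

The proofs borrow the differential inclusion method [13], fluid limits [14], the rescaling argument that turns a Liouville property into a bound [15], McLeish's product martingale [16], and Nagaev's spectral method [17]. The idea of removing action-sampling noise appears in [18, 19], and the schedule used here is a rotor mechanism [20].

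**Organization:** Section 2 describes the convex programs and Section 3 the algorithms. The results are stated in Section 4 and illustrated in Section 5. Proofs are in the Appendix.

## 2 Convex Programs and Equilibria

The state space $\mathsf X$ and input space $\mathsf U$ are finite. The cost is $c:\mathsf X\times\mathsf U\to\mathbb R_+$, the controlled transition matrix is $P_u$, and $\gamma\in(0,1)$ is the discount factor. Transitions are denoted $y=(x,u,x')\in\mathsf Y:=\mathsf X\times\mathsf U\times\mathsf X$. For a signed measure $\pi$ on $\mathsf Y$, write $\pi(f)=\sum_y\pi(y)f(y)$. Norms are Euclidean.

*Choice of training input.* Fix a randomized policy $P_E(u\mid x)$ under which the state process is uni-chain and aperiodic, and fix $\varepsilon\in(0,1]$. For a possibly randomized policy $\phi$, put
$$\tilde\phi=\varepsilon P_E+(1-\varepsilon)\phi .$$
The state process is also uni-chain and aperiodic under $\tilde\phi$. Let $\pi^\phi$ be the steady-state pmf of a transition under $\tilde\phi$, and $\varpi^\phi$ its first marginal. Let $\Delta$ be the set of all $\pi^\phi$.

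### 2.1 Convex programs

Let $Q^\theta=\theta^\top\psi$ for $\theta\in\mathbb R^d$, and $\underline Q^\theta(x)=\min_uQ^\theta(x,u)$. The greedy policy $\phi^\theta$ breaks ties by a fixed ordering. Given test functions $\zeta:\mathsf X\times\mathsf U\to\mathbb R_+^{d_+}$ with $d_+\ge d$, define
$$
\mathcal D(y,\theta)=c(x,u)-Q^\theta(x,u)+\gamma\underline Q^\theta(x'),\qquad g(\pi,\theta)=-\sum_y\pi(y)\zeta(x,u)\mathcal D(y,\theta).
$$
Let $v$ be the mean of $\psi$ under a pmf $\mu$. Each pmf $\pi$ on $\mathsf Y$ defines the program
$$
\max_\theta\ v^\top\theta\qquad\text{s.t.}\quad g(\pi,\theta)\le0. \tag{2}
$$
The origin is feasible. Replacing $\underline Q^\theta(x')$ by $Q^\theta(x',\phi(x'))$, for every deterministic $\phi$, gives an equivalent linear program.

Let $\Theta(\pi)$ be the optimizer of least norm, with $\Theta(\pi)=0$ if the optimal value is infinite.

### 2.2 Equilibria

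An *equilibrium* is a pair $(\theta^*,\phi^*)$ such that $\phi^*$ is a randomized $\theta^*$-greedy policy and $\theta^*=\Theta(\pi^*)$, where $\pi^*=\pi^{\phi^*}$. We consider equilibria with the following structure.

- Exactly $d$ constraints are active at $(\pi^*,\theta^*)$. The corresponding components of $\zeta$ form the vector $\zeta^+$.
- The greedy action is unique except at $m\ge0$ states $x_1,\dots,x_m$, which are recurrent under $P_E$. State $x_j$ has exactly two greedy actions $u_j^\pm$, and $q_j^*:=\phi^*(u_j^+\mid x_j)\in(0,1)$.

The greedy policies are then indexed by $q\in[0,1]^m$, with $\phi^q(u_j^+\mid x_j)=q_j$. Let $\phi^-$ be the one with $q=0$. Let $B$ be the $m\times d$ matrix with rows $[\psi(x_j,u_j^-)-\psi(x_j,u_j^+)]^\top$, so that $B\theta^*=0$. Define
$$
A(\pi)=\sum_y\pi(y)\zeta^+(x,u)\big[\psi(x,u)-\gamma\psi(x',\phi^-(x'))\big]^\top,\qquad A_q(\pi)=A(\pi)+K(\pi)\operatorname{diag}(q)B,
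$$
where $K(\pi)$ has $j$th column $\gamma\,\pi(\zeta^+\mathbf 1\{x'=x_j\})$. The argument is omitted when $\pi=\pi^*$.

**(A1)** The equilibrium has the structure above. For every $q\in[0,1]^m$, the matrix $A_q$ is invertible and $(A_q^\top)^{-1}v$ has positive entries.

For a function $f$ on $\mathsf Y$, let $h_f$ solve Poisson's equation under $\tilde\phi^*$:
$$h_f(x)=\sum_{u,x'}\tilde\phi^*(u\mid x)P_u(x,x')\,[f(y)-\pi^*(f)+h_f(x')].$$
Put
$$
\hat f(y)=f(y)-\pi^*(f)+h_f(x')-h_f(x),\qquad \alpha_f(x,u)=\sum_{x'}P_u(x,x')\hat f(y).
$$
Then $\sum_u\tilde\phi^*(u\mid x)\alpha_f(x,u)=0$. Let $J_f$ be the matrix with $j$th column $(1-\varepsilon)[\alpha_f(x_j,u_j^+)-\alpha_f(x_j,u_j^-)]$. Each of $\hat f$, $\alpha_f$ and $J_f$ is linear in $f$.

The disturbance is $w(y)=\zeta^+(x,u)\mathcal D(y,\theta^*)$, which has $\pi^*(w)=0$. Write $J=J_w$ and $\Lambda=BA^{-1}J$. The $h_w$ terms cancel under any steady-state pmf, so
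$$
\pi^{\phi^q}(w)=\pi^{\phi^q}(\hat w)=J\beta(q),\qquad \beta_j(q):=\varpi^{\phi^q}(x_j)\,(q_j-q_j^*). \tag{3}
$$

## 3 Algorithms

Let $Y_k=(X(k),U(k),X(k+1))$, and let $\pi_N$ be the empirical pmf of $Y_0,\dots,Y_{N-1}$. The estimate and its greedy policy are
$$\theta_N=\Theta(\pi_N),\qquad \phi_N=\phi^{\theta_N},$$
with $\theta_0=0$. The initial state is arbitrary.

**CvxQ with $\varepsilon$-greedy training.** Given $\mathcal F_k=\sigma(X(0),U(0),\dots,X(k))$, draw $U(k)$ from $\tilde\phi_k(\,\cdot\mid X(k))$.

The case $\varepsilon=1$ is the algorithm analyzed in [1].

**CvxQ with scheduled exploration.** For each pair $(x,u^\circ)$, fix a sequence of actions whose counts over the first $n$ terms stay within a constant of $n[\varepsilon P_E(\,\cdot\mid x)+(1-\varepsilon)\delta_{u^\circ}]$. On the $n$th occasion that $X(k)=x$ and $\phi_k(x)=u^\circ$, apply the $n$th term.

To construct such a sequence, choose at step $n$ the action furthest below its target count for step $n$. The resulting deficits exceed $-1$ and sum to zero, so they are bounded.

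## 4 Rates of Convergence

Three further assumptions are used. The first concerns the scaled gaps $G_N=NB\theta_N$ between tied actions. Put $\Psi(z)=z+BA^{-1}K[z]_+$. A solution of the *gap fluid model* is a Lipschitz function $\chi$ with values in $\mathbb R^m$ such that, for almost every $t$,
$$
\tfrac{d}{dt}\Psi(\chi(t))=\Lambda\beta(q) \tag{4}
$$
for some $q\in[0,1]^m$ with $q_j=1$ if $\chi_j(t)>0$, and $q_j=0$ if $\chi_j(t)<0$.

**(A2)** $\Lambda$ is invertible, and $\chi\equiv0$ is the only bounded solution of (4) on all of $\mathbb R$. This is vacuous if $m=0$.

Next, let $\mathsf U(\pi,x)$ be the set of actions $u$ such that every neighborhood of $\pi$ contains a pmf $\pi'$ with $\phi^{\Theta(\pi')}(x)=u$. The *mean flow* is
$$
\dot\nu\in F(\nu)-\nu,\qquad F(\pi)=\{\pi^\phi:\ \phi(\mathsf U(\pi,x)\mid x)=1\text{ for all }x\}. \tag{5}
$$

**(A3)** For each $\delta>0$ there is $T$ such that every solution $\nu:[0,T]\to\Delta$ of (5) has $\|\nu(T)-\pi^*\|\le\delta$.

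Finally, let $\vartheta$ be the vector listing $\gamma$ and all values of $\psi$ and $\zeta$.

**(A4)** There is $\kappa$ with the following property. If $\mathcal P$ is an integer polynomial of degree at most $3d$, with coefficients bounded in modulus by $L\ge2$, then $\mathcal P(\vartheta)=0$ or $|\mathcal P(\vartheta)|\ge L^{-\kappa}$.

The theorem of [1] is stated for a unique optimizer. Its covariance formula and proof also use that exactly $d$ constraints are active and that the greedy policy is unique. We call these three properties, imposed at the steady state of $P_E$, the *hypotheses of [1]*.

**Proposition 4.1.**

(i) *Under the hypotheses of [1], there is $\varepsilon_0<1$ such that for each $\varepsilon\in(\varepsilon_0,1]$ some equilibrium satisfies (A1)–(A3) with $m=0$.*

(ii) *Assume (A1) and put $\Lambda^\sigma=BA_\sigma^{-1}J$. Then (A2) holds if there is $\omega\in\mathbb R^m$, with entries of either sign, such that*
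$$\omega_j\Lambda^\sigma_{jj}>\sum_{l\ne j}|\omega_l\Lambda^\sigma_{lj}|\qquad\text{for all $j$ and all }\sigma\in\{0,1\}^m .$$
*For $m=1$, (A2) is equivalent to $\Lambda\neq0$.*

(iii) *(A4) holds for every algebraic $\vartheta$ and for Lebesgue-almost every $\vartheta$. If $\psi$ and $\zeta$ are rational, it holds for almost every $\gamma$.*

Let $\Pi=I-A^{-1}J\Lambda^{-1}B$, with $\Pi=I$ if $m=0$. This is the projection onto $\ker B$ along the range of $A^{-1}J$. From now on,
$$
f=\Pi A^{-1}w,\qquad \Sigma_W=\pi^*(\hat w\hat w^\top),\qquad \Sigma_\theta=\pi^*(\hat f\hat f^\top)=\Pi A^{-1}\Sigma_W(\Pi A^{-1})^\top. \tag{6}
$$
The matrix $\Sigma_W$ is the asymptotic covariance of $\{w(Y_k)\}$ under the fixed policy $\tilde\phi^*$. Hence (6) is the formula of [1] when $m=0$. Write $\tilde\theta_N=\theta_N-\theta^*$.

**Proposition 4.2 (main result).** *Consider CvxQ with $\varepsilon$-greedy training, and assume (A1) and (A2).*

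(i) *Suppose the event $\mathcal C=\{\pi_N\to\pi^*\}$ has positive probability. Conditionally on $\mathcal C$, we have $\theta_N\to\theta^*$, the sequence $\{G_N\}$ is tight, and $\sqrt N\tilde\theta_N\xrightarrow{\rm dist}N(0,\Sigma_\theta)$.*

(ii) *If (A3) and (A4) also hold, then $\mathsf P(\mathcal C)=1$ and*
$$
\sup_N\ \mathsf E\Big\|N\tilde\theta_N-\sum_{k<N}\hat f(Y_k)\Big\|^p<\infty\qquad\text{for every }1\le p<\infty .
$$
*Moreover,*
$$
N\,\mathsf E[\tilde\theta_N\tilde\theta_N^\top]=\Sigma_\theta+O(N^{-1/2}),\qquad \mathsf E[\tilde\theta_N]=O(N^{-1}),\qquad \mathsf E\|B\theta_N\|^2=O(N^{-2}).
$$

(iii) *If in addition $m=0$, then $\mathsf E[\Phi(\theta_N)]$ has an asymptotic expansion in integer powers of $1/N$, for every smooth $\Phi$ of polynomial growth. In particular, there are matrices $\Sigma_1,\Sigma_2,\dots$ such that for every $n\ge0$,*
$$
N\,\mathsf E[\tilde\theta_N\tilde\theta_N^\top]=\Sigma_\theta+\sum_{i=1}^n\Sigma_iN^{-i}+O(N^{-n-1}).
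$$

*Without (A4), parts (ii) and (iii) hold with $\theta_N^r$ in place of $\theta_N$.*

By Prop. 4.1(i), the last sentence sharpens (1) under the hypotheses of [1] alone.

**Proof of Prop. 4.2 (main concepts).** The full proof is in the Appendix. If $G_N$ were large while the noise near time $N$ was small, rescaling would produce a nonzero bounded solution of (4). So (A2) keeps $G_N$ of order one. This gives $m$ equations that determine how often each tied action has been greedy, and eliminating these counts produces $\Pi$. Assumption (A3) makes large errors exponentially unlikely, and (A4) bounds their size by a power of $N$.

To address minimality, remove from $\hat f$ the part due to the choice of action:
$$
f^\circ(y)=\hat f(y)-\alpha_f(x,u),\qquad \Sigma^\circ=\pi^*(f^\circ f^{\circ\top})=\Sigma_\theta-\pi^*(\alpha_f\alpha_f^\top).
$$
Recall that an estimator is *regular* in a model indexed by $t$ if the limit law of $\sqrt N$ times its error, under $t=h/\sqrt N$, does not depend on $h$.

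**Proposition 4.3.** *Assume (A1)–(A3).*

(i) *With scheduled exploration, parts (i) and (ii) of Prop. 4.2 hold with $f^\circ$ and $\Sigma^\circ$ in place of $\hat f$ and $\Sigma_\theta$. As before, the moment statements use either (A4) or projection.*

(ii) *Let $b^\top\Sigma^\circ b>0$. In the model $P^t_u(x,x')=P_u(x,x')[1+t\,b^\top f^\circ(y)]$, the equilibrium extends to a smooth curve $\theta^*(t)$ for small $|t|$. Under either input, the limit law of every regular estimator of $b^\top\theta^*(t)$ has variance at least $b^\top\Sigma^\circ b$.*

Thus, for a known exploration policy, $\Sigma_\theta$ equals the information bound exactly when $\alpha_f=0$ almost surely under $\pi^*$.

## 5 Application to Three-State Models

Throughout this section $\mathsf X=\{0,1,2\}$, $P_u(x,x')=1/3$, and $\mu$ and $P_E$ are uniform.

**A tie created by training.** Take $\mathsf U=\{1,2\}$, $\varepsilon<1$ and $c(x,u)=\mathbf 1\{x=0\}$. With $e_1,e_2$ the unit vectors, let
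$$
\psi(x,u)=\begin{cases}e_u,&x\in\{0,u\},\\ 2e_x,&\text{otherwise},\end{cases}\qquad \zeta^i(x,u)=\mathbf 1\{u=i,\ x\in\{0,i\}\},\quad i=1,2 .
$$
When $\pi(\zeta^i)>0$, constraint $i$ reads
$$\theta_i\le c_i+\gamma\sum_{x'}\nu_i(x')\underline Q^\theta(x'),$$
where $c_i=\pi(c\zeta^i)/\pi(\zeta^i)$ and $\nu_i$ is a pmf.

For $x=1,2$ we have $\underline Q^\theta(x)\le\theta_x$, with equality when $\theta_x\ge0$. Substituting $\theta_x$ makes the right side a monotone contraction. Its fixed point is nonnegative and feasible, and it dominates every feasible vector. It therefore equals $\Theta(\pi)$, and it is continuous in $\pi$.

On $\Delta$ use the coordinates $r_0=\tilde\phi(1\mid0)$ and $r_i=\tilde\phi(i\mid i)$. There $\nu_1=\nu_2$ and $\Theta(\pi)>0$. So action $i$ is the only greedy action at state $i$, and
$$\theta_2-\theta_1=\frac{1-r_0}{1-r_0+r_2}-\frac{r_0}{r_0+r_1}.$$
The mean flow has $\dot r_i=1-\varepsilon/2-r_i$ for $i=1,2$, and
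$$
\dot r_0=\begin{cases}1-\varepsilon/2-r_0,& r_0<r_1/(r_1+r_2),\\ \varepsilon/2-r_0,& r_0>r_1/(r_1+r_2).\end{cases}
$$
The threshold tends to $1/2$ uniformly over solutions, and hence so does $r_0$. This gives (A3), with one tie at state $0$ and $q^*=1/2$.

Put $c^*=1/(3-\varepsilon)$, $\bar\zeta=(3-\varepsilon)/6$ and $e=e_1+e_2$. Then $\theta^*=c^*e/(1-\gamma)$. Each $A_q$ has the form $\bar\zeta(I-\gamma e\nu^\top)$ for a pmf $\nu$ on $\{1,2\}$, so (A1) holds. With $u^+=1$,
$$J=(1-\varepsilon)(1-c^*)(e_1-e_2),\qquad \Lambda=-2(1-\varepsilon)(1-c^*)/\bar\zeta\ne0,$$
so (A2) holds. Finally, $\Sigma_W=\bar\zeta c^*(1-c^*)I$ and $\Pi A^{-1}=ee^\top/[2\bar\zeta(1-\gamma)]$, giving
$$
\Sigma_\theta=\frac{3(2-\varepsilon)}{(3-\varepsilon)^3(1-\gamma)^2}\,ee^\top .
$$
This has rank one, whereas $A^{-1}\Sigma_W(A^{-1})^\top$ has rank two.

At $\varepsilon=1$, (A1) and (A3) still hold but $\Lambda=0$. The gap $B\theta_N$ is then of order $N^{-1/2}$, by (A.3) below and the classical CLT. So (A2) cannot be omitted.

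**Unbounded moments without (A4).** This example adapts the features of [21]. Take one action, $X(0)=1$, $c\equiv1$, $\psi(x)=x$, $\zeta=(\mathbf 1\{x=1\},\mathbf 1\{x=0\})$ and $\gamma\in(1/2,1)$. The hypotheses of [1] hold, with $\theta^*=1/(1-\gamma)$.

For $\gamma$ in a dense $G_\delta$ set, there are infinitely many integer pairs $0\le i<l$ with
$$0<\gamma^{-1}-1-i/l<e^{-l^2}.$$
Consider the path that makes $i$ round trips $1\to2\to1$ and then stays at state $1$ for $l-i$ steps. It has length $N=l+i$ and probability at least $9^{-l}$. On this path,
$$\theta_N=[1-\gamma(1+i/l)]^{-1}>e^{l^2}.$$
Hence $\limsup_N\mathsf E|\theta_N|^p=\infty$ for every $p>0$.

**Sharpness of the remainder.** Take one action, $X(0)=1$, $\psi\equiv\zeta\equiv1$ and $c(x)=x$. Then $\theta_N=\pi_N(c)/(1-\gamma)$, and
$$N\,\mathsf E[\tilde\theta_N^2]=\tfrac23(1-\gamma)^{-2}(1-1/N).$$
So the order $1/N$ is attained.

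**Strict variance reduction.** Take $\varepsilon=1$, $\mathsf U=\{1,2\}$, $\psi(x,u)=u$ and $c\equiv\zeta\equiv1$. The hypotheses of [1] hold, and $\theta_N=1/(\pi_N(\psi)-\gamma)$. Here $\hat f=f$ is a nonzero function of the action alone, so $\Sigma_\theta>0=\Sigma^\circ$.

## 6 Conclusions

The variance theory of CvxQ needs neither a fixed training policy nor, outside a null set of data, a projection. Convergence for every model and every $\varepsilon$ is not claimed: (A3) must be checked when $\varepsilon$ is small. It remains open whether the mean-square remainder is $O(1/N)$ in the presence of ties, and which limit laws arise when (4) has nonzero bounded solutions.

## Appendix A. Technical Proofs

Constants $C<\infty$ and $\rho\in(0,1)$ are deterministic, do not depend on $N$, and may change between occurrences.

### The program near an equilibrium

**Lemma A.1.** *Under (A1) there is $\delta_0>0$ such that, for every pmf $\pi$ with $\|\pi-\pi^*\|\le\delta_0$, program (2) has a unique optimizer $\theta$. It is the unique solution of*
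$$
A(\pi)(\theta-\theta^*)+K(\pi)[B\theta]_+=\pi(w). \tag{A.1}
$$
*Moreover $\|\theta-\theta^*\|\le C\|\pi-\pi^*\|$, the active constraints are unchanged, and every $\theta$-greedy action is $\theta^*$-greedy.*

**Proof.** Choose $\delta_0$ so that the matrices $A_q(\pi)$ have uniformly bounded inverses and $(A_q(\pi)^\top)^{-1}v>0$. Let $\Gamma(z)=A(\pi)z+K(\pi)[Bz]_+$.

For any $z,z'$ there is $q\in[0,1]^m$ with $\Gamma(z)-\Gamma(z')=A_q(\pi)(z-z')$. Hence $\|z-z'\|\le C\|\Gamma(z)-\Gamma(z')\|$. The range of $\Gamma$ is therefore closed, and it is open by invariance of domain. So (A.1) has a unique solution $\theta$, which obeys the stated bound.

Reduce $\delta_0$ so that inactive constraints remain strict at $\theta$ and non-greedy actions remain non-greedy. Then
$$\underline Q^\theta(x')=Q^\theta(x',\phi^-(x'))-\sum_j\mathbf 1\{x'=x_j\}[(B\theta)_j]_+ .$$
The components $g^+$ of $g$ corresponding to $\zeta^+$ thus satisfy $g^+(\pi,\theta)=\Gamma(\theta-\theta^*)-\pi(w)=0$. In particular, $\theta$ is feasible.

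Let $\sigma_j=\mathbf 1\{(B\theta)_j>0\}$, and let $\theta'$ be feasible. Bounding $\underline Q^{\theta'}$ above by its value under $\phi^\sigma$ gives
$$0\ge g^+(\pi,\theta')\ge A_\sigma(\pi)(\theta'-\theta).$$
Take the inner product with the positive vector $(A_\sigma(\pi)^\top)^{-1}v$. This gives $v^\top\theta'\le v^\top\theta$, with equality only if $\theta'=\theta$. ∎

### Fluid limits

Let $\mathsf n_k=k\pi_k$, with $\mathsf n_0=0$, and let
$$a_k(x,u)=\#\{j<k:X(j)=x,\ \phi_j(x)=u\}.$$
Define a linear map by
$$
(\mathcal Ta)(y)=\Big[\varepsilon P_E(u\mid x)\sum_{u'}a(x,u')+(1-\varepsilon)a(x,u)\Big]P_u(x,x').
$$
Suppose $a(x,u)=\nu(x)\phi(u\mid x)$ is a pmf. Then $\mathcal Ta$ has equal first and third marginals exactly when $\nu=\varpi^\phi$, and in that case $\mathcal Ta=\pi^\phi$. In particular, $\Delta$ is compact and convex.

The process $M_k=\mathsf n_k-\mathcal Ta_k$ is an $\mathcal F_k$-martingale with bounded increments. The Azuma–Hoeffding inequality gives
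$$\mathsf P\{\|M_j-M_k\|>t\}\le C\exp\big(-t^2/(C|j-k|)\big).$$
For fixed $\eta>0$, apply this with $k=N$ and threshold $t+\eta|j-N|$, and sum over $j$. Uniformly in $N$,
$$
\mathsf P\{\xi_N>t\}\le Ce^{-t/C},\qquad \xi_N:=\sup_{j\ge0}\big(\|M_j-M_N\|-\eta|j-N|\big). \tag{A.2}
$$

The next lemma is deterministic.

**Lemma A.2.** *Consider a sequence of sample paths, each with a time $k$ and a scale $\ell$, where $\ell\to\infty$. Put $j(t)=k+\lfloor\ell t\rfloor$. Suppose $(M_{j(t)}-M_k)/\ell\to0$ for all $t$ in a closed interval containing $0$.*

*Then along a subsequence, $(\mathsf n_{j(t)}-\mathsf n_k)/\ell$ converges locally uniformly on that interval to a Lipschitz function $\mathsf n(t)$.*

*For almost every $t$ the following holds. Suppose that sets $\mathsf U(x)$ eventually contain $\phi_{j(t')}(x)$, for all $t'$ in a fixed neighborhood of $t$. Then $\dot{\mathsf n}(t)=\pi^\phi$ for some $\phi$ with $\phi(\mathsf U(x)\mid x)=1$ for all $x$.*

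**Proof.** By Arzelà–Ascoli, a subsequence of $(a_{j(t)}-a_k)/\ell$ converges locally uniformly to a Lipschitz function $a(t)$. We may assume the same of the scaled counts, and then $\mathsf n(t)=\mathcal Ta(t)$.

At a point of differentiability, $\dot a(t)$ is a pmf. It vanishes at $(x,u)$ when $u\notin\mathsf U(x)$, because that component of $a$ is locally constant. The first and third marginals of $\mathsf n_j$ differ by $\delta_{X(0)}-\delta_{X(j)}$, so those of $\mathcal T\dot a(t)$ agree.

Write $\dot a(t)(x,u)=\nu(x)\phi(u\mid x)$, choosing $\phi(\,\cdot\mid x)$ supported on $\mathsf U(x)$ when $\nu(x)=0$. Then $\dot{\mathsf n}(t)=\pi^\phi$. ∎

**Lemma A.3.** *Under (A3), for each $\delta>0$ we have $\mathsf P\{\|\pi_N-\pi^*\|>\delta\}\le C\rho^N$.*

**Proof.** By Azuma–Hoeffding, it is enough to find $\eta'>0$ such that, for large $N$, the bound $\max_{j\le N}\|M_j\|\le\eta'N$ implies $\|\pi_N-\pi^*\|\le\delta$.

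If there is no such $\eta'$, there are sample paths with $N\to\infty$, $\max_{j\le N}\|M_j\|/N\to0$ and $\|\pi_N-\pi^*\|>\delta$. Apply Lemma A.2 on $[0,1]$ with $k=0$ and $\ell=N$.

For $t>0$, we have $\pi_{j(t')}\to\mathsf n(t')/t'$ uniformly near $t$. Since $\mathsf U$ is finite, each pmf $\pi$ has a neighborhood on which $\phi^{\Theta(\cdot)}(x)\in\mathsf U(\pi,x)$. Hence $\dot{\mathsf n}(t)\in F(\mathsf n(t)/t)$ almost everywhere, and $\mathsf n(t)/t\in\Delta$ by convexity.

Thus $\nu(t)=e^{-t}\mathsf n(e^t)$ solves (5) in $\Delta$ on $(-\infty,0]$. Assumption (A3) forces $\nu(0)=\pi^*$. This contradicts $\nu(0)=\lim\pi_N$. ∎

Given $\delta>0$, call a time $k$ *good* if $k\ge1$ and $\|\pi_k-\pi^*\|\le\delta$. Let $\tau_N\ge1$ be the number of times $k<N$ that are not good. Let $\Omega_N$ be the event that every $k\in[N/2,2N]$ is good.

**Lemma A.4.** *Under (A1) and (A2) there are $\delta_1\in(0,\delta_0]$ and $\eta>0$ such that, for $\delta\le\delta_1$, we have $\|G_N\|\le C(1+\xi_N)$ on $\Omega_N$.*

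**Proof.** Assume $m\ge1$. When $\|\pi_j-\pi^*\|\le\delta_0$, equation (A.1) gives
$$
G_j+BA(\pi_j)^{-1}K(\pi_j)[G_j]_+=H_j:=j\,\Xi(\pi_j),\qquad \Xi(\pi):=BA(\pi)^{-1}\pi(w). \tag{A.3}
$$
The matrix $I+BA(\pi)^{-1}K(\pi)\operatorname{diag}(q)$ has determinant $\det A_q(\pi)/\det A(\pi)$, so its inverse is uniformly bounded. Consequently
$$
\|G_j\|\le C\|H_j\|,\qquad \|z-z'\|\le C\|\Psi(z)-\Psi(z')\|. \tag{A.4}
$$
The function $\Xi$ is smooth and vanishes at $\pi^*$, where its derivative is $\nu\mapsto BA^{-1}\nu(w)$. Since $(j+1)(\pi_{j+1}-\pi_j)=\delta_{Y_j}-\pi_j$,
$$
H_{j+1}-H_j=BA^{-1}w(Y_j)+O\big(\|\pi_j-\pi^*\|+\|\pi_{j+1}-\pi^*\|\big) \tag{A.5}
$$
whenever both norms are at most $\delta_0$.

*Step 1.* We claim there is $T>1/\delta_0$ for which the following is impossible. A sample path has a time $k$ with $\ell:=\|H_k\|\ge T$ and $k>T\ell$, and for all $j$ with $|j-k|\le T\ell$,
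$$
\|\pi_j-\pi^*\|\le1/T,\qquad \|H_j\|\le2\ell,\qquad \|M_j-M_k\|\le\ell/T .
$$

Suppose instead that this occurs along a sequence $T\to\infty$. Apply Lemma A.2 on $\mathbb R$, and pass to a subsequence along which $H_k/\ell$ converges to a unit vector $\bar H_0$. By (A.5), locally uniformly,
$$H_{j(t)}/\ell\to\bar H(t):=\bar H_0+BA^{-1}\mathsf n(t)(w),\qquad \|\bar H(t)\|\le2 .$$
By (A.3) and the first bound in (A.4), $\Psi(G_{j(t)}/\ell)$ has the same limit. By the second bound, $G_{j(t)}/\ell$ converges locally uniformly to a bounded Lipschitz function $\chi$ with $\Psi(\chi)=\bar H$.

Every $\phi_j$ in the window is $\theta^*$-greedy. If $\chi_i(t)>0$, then eventually $\phi_{j(t')}(x_i)=u_i^+$ for all $t'$ near $t$. If $\chi_i(t)<0$, the same holds with $u_i^-$. Lemma A.2 and (3) show that $\chi$ solves (4). Since $\chi(0)\ne0$, this contradicts (A2).

*Step 2.* On $\Omega_N$ we have $\|H_j\|\le C_1\delta N$ for $j\in[N/2,2N]$, with $C_1$ independent of $\delta$. Choose $\delta_1\le1/T$ with $2TC_1\delta_1<1/2$, and put $\eta=1/(8T^2)$.

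Let $k$ maximize $\|H_j\|-|j-N|/T$ over $[N/2,2N]$, and set $\ell=\|H_k\|$. Comparison with $j=N$ gives $\|H_N\|\le\ell$ and $|k-N|\le T\ell$. The window $|j-k|\le T\ell$ therefore lies within distance $2T\ell<N/2$ of $N$, and $k>T\ell$. On this window, maximality gives
$$\|H_j\|\le\ell+|j-k|/T\le2\ell .$$

If $\ell\ge T$, Step 1 provides $j$ in the window with $\|M_j-M_k\|>\ell/T$. Then some $i\in\{j,k\}$ has $\|M_i-M_N\|>\ell/(2T)$, so
$$\xi_N\ge\frac{\ell}{2T}-2T\ell\eta=\frac{\ell}{4T}.$$
In all cases $\|H_N\|\le\max(T,4T\xi_N)$, and (A.4) completes the proof. ∎

### Linearization and a bound on every sample path

Let $S_N=N(\pi_N-\pi^*)$.

**Lemma A.5.** *Under (A1) and (A2) there is a linear map $\mathcal L$ such that, for sufficiently small $\delta$, on $\Omega_N$,*
$$
\|N\tilde\theta_N-M_N(\hat f)\|+\|S_N-\mathcal LM_N\|\le C\big(\|M_N\|^2/N+\xi_N+\tau_N\big).
$$

**Proof.** Define $I_N\in\mathbb R^m$ by
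$$I_N^j=\sum_{k<N}\mathbf 1\{X(k)=x_j\}\big(\mathbf 1\{\phi_k(x_j)=u_j^+\}-q_j^*\big).$$
At a good time, $\phi_k$ is $\theta^*$-greedy. So for any function $\varphi$ on $\mathsf Y$,
$$
\big(\mathcal T(a_{k+1}-a_k)\big)(\hat\varphi)=J_\varphi(I_{k+1}-I_k). \tag{A.6}
$$
Also $S_N(\varphi)=\mathsf n_N(\hat\varphi)+h_\varphi(X(0))-h_\varphi(X(N))$. Hence
$$
S_N(\varphi)=M_N(\hat\varphi)+J_\varphi I_N+O(\tau_N). \tag{A.7}
$$

Put $\mathcal E_N=\|S_N\|^2/N+\|G_N\|+\tau_N$. Lemma A.1 gives $NA\tilde\theta_N=S_N(w)+O(\mathcal E_N)$, and therefore
$$
N\tilde\theta_N=A^{-1}M_N(\hat w)+A^{-1}JI_N+O(\mathcal E_N).
$$
Multiply by $B$ and use $NB\tilde\theta_N=G_N$. This gives
$$I_N=-\Lambda^{-1}BA^{-1}M_N(\hat w)+O(\mathcal E_N).$$
Substitute into the previous display, and into (A.7) with $\varphi$ ranging over the indicators of points. For a fixed linear map $\mathcal L$,
$$N\tilde\theta_N=M_N(\hat f)+O(\mathcal E_N),\qquad S_N=\mathcal LM_N+O(\mathcal E_N).$$

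The constants do not depend on $\delta\le\delta_0$, and $\|S_N\|^2/N\le\delta\|S_N\|$. For small $\delta$, the second relation thus yields $\|S_N\|\le C(\|M_N\|+\|G_N\|+\tau_N)$. Since $\|G_N\|+\tau_N\le CN$, we obtain
$$\mathcal E_N\le C\big(\|M_N\|^2/N+\|G_N\|+\tau_N\big).$$
Now apply Lemma A.4. ∎

**Lemma A.6.** *Under (A4), $\|\theta_N\|\le CN^{d(1+\kappa)}$ on every sample path.*

**Proof.** Multiply the constraints of the linear program by $N$. The right sides are $O(N)$. Each matrix entry is an integer polynomial in $\vartheta$ of degree at most $3$, whose coefficients have absolute sum at most $2N$. Each minor therefore has degree at most $3d$ and coefficients bounded by $d!(2N)^d$. By (A4), every nonzero minor has modulus at least $N^{-d\kappa}/C$.

If the optimal value is infinite, then $\theta_N=0$. Otherwise the optimal set contains a minimal face of the feasible polyhedron. Such a face is the solution set of a linearly independent subsystem of the constraints, taken as equalities.

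Select a nonzero maximal minor of this subsystem and set the other variables to zero. Cramer's rule gives an optimizer of norm at most $CN^{d+d\kappa}$. If the subsystem is empty, the origin is an optimizer. The least-norm optimizer obeys the same bound. ∎

### Proofs of the propositions

**Proof of Prop. 4.2.** Fix $\delta$ as in Lemma A.5. If projection is used, take $\delta$ so small that $\theta_k^r=\theta_k$ at good times.

Write $M_N(\hat f)=\sum_{k<N}D_k$, where the $D_k$ are bounded martingale differences. Since $J_f=\Pi A^{-1}J=0$, (A.6) shows that $D_k=\hat f(Y_k)$ at good times. Thus
$$
M_N(\hat f)=\sum_{k<N}\hat f(Y_k)+O(\tau_N),\qquad \sum_{k<N}D_kD_k^\top=N\Sigma_\theta+S_N(\hat f\hat f^\top)+O(\tau_N). \tag{A.8}
$$

*Part (i).* On $\mathcal C$, the sequence $\tau_N$ is bounded, $\Omega_N$ holds eventually, and $\theta_N\to\theta^*$ by Lemma A.1. The sequences $\xi_N$ and $\|M_N\|^2/N$ are tight. By Lemmas A.4 and A.5, both $G_N$ and $N\tilde\theta_N-M_N(\hat f)$ are tight given $\mathcal C$.

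For $t\in\mathbb R^d$ put
$$\mathcal Z_N=\prod_{k<N}\big(1+\mathrm i\,t^\top D_k/\sqrt N\big).$$
These variables are uniformly bounded, and $\mathsf E[\mathcal Z_N\mid\mathcal F_n]\to1$ for each fixed $n$. Approximating $\mathcal C$ by events in $\mathcal F_n$ gives $\mathsf E[\mathcal Z_N\mathbf 1_{\mathcal C}]\to\mathsf P(\mathcal C)$. Also,
$$
\exp\big(\mathrm i\,t^\top M_N(\hat f)/\sqrt N\big)=\mathcal Z_N\exp\Big(-\frac1{2N}\sum_{k<N}(t^\top D_k)^2+O(N^{-1/2})\Big).
$$
By (A.8), the last factor tends boundedly to $\exp(-t^\top\Sigma_\theta t/2)$ on $\mathcal C$. The conditional CLT follows.

*Part (ii).* By Lemma A.3, $\mathsf P(\mathcal C)=1$ and $\mathsf P(\Omega_N^c)\le C\rho^N$, and $\sup_N\tau_N$ has moments of every order. On $\Omega_N^c$ the estimate is polynomially bounded, by Lemma A.6 or by projection.

Lemma A.5, (A.2) and Azuma–Hoeffding now show that
$$R_N:=N\tilde\theta_N-M_N(\hat f)\qquad\text{and}\qquad S_N-\mathcal LM_N$$
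are bounded in every $L_p$. With (A.8) this proves the stated $L_p$ bound. It also gives $\mathsf E[\tilde\theta_N]=O(1/N)$ and $\mathsf E[S_N]=O(1)$.

Taking expectations in (A.8),
$$\mathsf E[M_N(\hat f)M_N(\hat f)^\top]=N\Sigma_\theta+O(1).$$
The cross terms with $R_N$ are $O(\sqrt N)$ by Cauchy–Schwarz, which gives the covariance estimate. Finally, $B\Pi=0$, so $NB\theta_N=BR_N$.

*Part (iii).* For $t\in\mathbb C^{\mathsf Y}$, define a matrix and a row vector by
$$
\mathsf T_t(x,x')=\sum_u\tilde\phi^*(u\mid x)P_u(x,x')e^{t(y)-\pi^*(t)},\qquad \nu_k(x)=\mathsf E\big[e^{S_k(t)}\mathbf 1\{X(k)=x\}\big],
$$
with $S_0=0$. Since $m=0$, we have $\phi_k=\phi^*$ at good times. Hence $\nu_{k+1}=\nu_k\mathsf T_t+e_k(t)$, where $e_k$ is entire and
$$\|e_k(t)\|\le Ce^{C\|t\|(k+1)}\,\mathsf P\{k\text{ is not good}\}.$$

The matrix $\mathsf T_0$ has the simple eigenvalue $1$, and its other eigenvalues lie in the open unit disc. By analytic perturbation and Lemma A.3, there are $\rho<1$ and a neighborhood of $t=0$ on which, uniformly,
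$$\mathsf T_t^{\,n}=\lambda(t)^n\mathsf R(t)+O(\rho^n),\qquad \|e_k(t)\|\le C\rho^k,\qquad |\lambda(t)|\ge\sqrt\rho .$$
Here $\lambda$ and $\mathsf R$ are analytic. We have $\lambda(0)=1$, and $\nabla\lambda(0)=0$ because the exponent is centered under $\pi^*$.

Let $\mathbf 1$ be the vector of ones. Iterating the recursion gives
$$
\mathsf E[e^{S_N(t)}]=\Upsilon(t)\lambda(t)^N+O(N\rho^N),\qquad \Upsilon(t)=\Big(\nu_0+\sum_{k\ge0}\lambda(t)^{-k-1}e_k(t)\Big)\mathsf R(t)\mathbf 1,
$$
and $\Upsilon$ is analytic.

Differentiate at $t=0$, bounding the derivatives of the remainder by Cauchy's formula. Since $\log\lambda(t)=O(\|t\|^2)$, each moment of $S_N$ of order $j$ is a polynomial in $N$ of degree at most $j/2$, plus $O(N\rho^N)$. So, up to exponentially small terms, each moment of $\pi_N-\pi^*$ is a polynomial in $1/N$. Also $\mathsf E\|\pi_N-\pi^*\|^{2n+2}=O(N^{-n-1})$.

Near $\pi^*$, (A.1) gives $\Theta(\pi)=\theta^*+A(\pi)^{-1}\pi(w)$, which is smooth. Expand $\Phi\circ\Theta$ about $\pi^*$ to degree $2n+1$ and take expectations. The event that $N$ is not good contributes an exponentially small amount, as in part (ii). This gives the expansion of $\mathsf E[\Phi(\theta_N)]$ with error $O(N^{-n-1})$, for every $n$.

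Apply this to the entries of $(\theta-\theta^*)(\theta-\theta^*)^\top$. Part (ii) identifies the leading coefficient as $\Sigma_\theta$. ∎

**Proof of Prop. 4.1.** *Part (i).* First take $\varepsilon=1$. Near $\theta^*$ the feasible set is $\{\theta^*+z:Az\le0\}$. Uniqueness gives $v^\top z<0$ for every nonzero $z$ with $Az\le0$. Hence $A$ has trivial kernel. Taking $-z$ to be each column of $A^{-1}$ shows that $(A^\top)^{-1}v>0$. So (A1) holds.

By Lemma A.1, these properties persist on a neighborhood of the steady-state pmf of $P_E$, with the same unique greedy policy $\phi^*$. This neighborhood contains $\Delta$ when $\varepsilon$ is close to one. Then $(\Theta(\pi^{\phi^*}),\phi^*)$ is an equilibrium satisfying (A1). On $\Delta$, (5) becomes $\dot\nu=\pi^{\phi^*}-\nu$, which gives (A3).

*Part (ii).* Strict diagonal dominance makes $\Lambda=\Lambda^0$ invertible. Let $\chi$ solve (4), and put $\sigma_j=\mathbf 1\{\chi_j(t)>0\}$. We have $\dot\chi_j=0$ almost everywhere on $\{\chi_j=0\}$. Hence
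$$\big(I+BA^{-1}K\operatorname{diag}(\sigma)\big)\dot\chi=\Lambda\beta(q).$$
Since $(I+BA^{-1}K\operatorname{diag}(\sigma))BA_\sigma^{-1}=BA^{-1}$, this reads $\dot\chi=\Lambda^\sigma\beta(q)$.

When $\chi_j\ne0$, the entry $\beta_j$ has the sign of $\chi_j$. It is bounded away from zero, because $q_j^*\in(0,1)$ and $x_j$ is recurrent under $P_E$. For $V=\sum_l\omega_l|\chi_l|$ we therefore have, almost everywhere,
$$
\dot V=\sum_l\omega_l\operatorname{sgn}(\beta_l)\dot\chi_l\ \ge\ \sum_j|\beta_j|\Big(\omega_j\Lambda^\sigma_{jj}-\sum_{l\ne j}|\omega_l\Lambda^\sigma_{lj}|\Big)\ \ge\ \frac1C\,\mathbf 1\{\chi\ne0\}.
$$
A maximal interval on which $\chi\ne0$ cannot be bounded, since $V$ would vanish at both ends. On an unbounded such interval, $V$ is unbounded. This proves (A2).

For $m=1$ we have $\Lambda^1=\Lambda\det A/\det A_1$. This has the sign of $\Lambda$, since $\det A_q\ne0$ on $[0,1]$. So $\omega=\Lambda$ works whenever $\Lambda\ne0$.

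*Part (iii).* Suppose $\vartheta$ lies in a number field of degree $n$. Choose a positive integer $l$ so that $l\vartheta$ consists of algebraic integers. Then $l^{3d}\mathcal P(\vartheta)$ is an algebraic integer whose conjugates are $O(L)$. If it is nonzero, its norm has modulus at least one, so $|\mathcal P(\vartheta)|\ge L^{1-n}/C$. This gives (A4).

For the second claim, fix a cube. The multivariate Remez inequality [22] states that, for nonzero $\mathcal P$ of degree at most $3d$, the subset of the cube where $|\mathcal P|\le s$ has measure at most $C(s/\sup|\mathcal P|)^{1/(3d)}$. The supremum is over the cube, and it is bounded below for nonzero integer polynomials of this degree.

There are polynomially many such polynomials with coefficients bounded by $L$. Take $s=L^{-\kappa}$ with $\kappa$ large and apply Borel–Cantelli. Almost every $\vartheta$ then has only finitely many exceptions, and these are removed by increasing $\kappa$.

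If $\psi$ and $\zeta$ are rational, clear denominators and apply the same argument in the single variable $\gamma$. ∎

**Proof of Prop. 4.3.** *Part (i).* Define
$$M'_k(y)=\mathsf n_k(y)-P_u(x,x')\sum_{x''}\mathsf n_k(x,u,x'').$$
This is a martingale with bounded increments, and $M'_N(\hat f)=\sum_{k<N}f^\circ(Y_k)$.

Under scheduled exploration, $M_k-M_k'$ is uniformly bounded. So the Azuma–Hoeffding bound and (A.2) remain valid. These are the only probabilistic inputs to Lemmas A.1–A.6.

The proofs of Prop. 4.2(i) and (ii) now apply with $M'$ in place of $M$ and $D_k=f^\circ(Y_k)$. In place of (A.8) we have the exact identity
$$\sum_{k<N}D_kD_k^\top=N\Sigma^\circ+S_N(f^\circ f^{\circ\top}).$$

*Part (ii).* Let $\pi^{t,q}$ be the steady-state pmf under $P^t$ and $\tilde\phi^q$. It is smooth in $(t,q)$, and $\pi^{t,q}(w)=\pi^{t,q}(\hat w)$ as in (3).

At $(0,q^*)$ the conditional mean of $\hat w$ given $x$ vanishes. So changes in the state marginal do not contribute to the derivative there, and
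$$
\partial_t\pi^{t,q}(w)=\pi^*(\hat wf^{\circ\top})b,\qquad \partial_q\pi^{t,q}(w)=J\operatorname{diag}\big(\varpi^{\phi^*}(x_j)\big).
$$

Consider the equations
$$A(\pi^{t,q})(\theta-\theta^*)=\pi^{t,q}(w),\qquad B\theta=0 .$$
Their Jacobian in $(\theta,q)$ is invertible because $A$ and $\Lambda$ are. The implicit function theorem gives a smooth curve of solutions, and these are equilibria by Lemma A.1. Differentiating and eliminating $\dot q$ gives
$$
\dot\theta^*(0)=\Pi A^{-1}\pi^*(\hat wf^{\circ\top})b=\Sigma^\circ b .
$$

Put $\varsigma^2=b^\top\Sigma^\circ b$. Neither input rule depends on $t$. The log-likelihood ratio of $t=h/\sqrt N$ against $t=0$ is therefore
$$
\sum_{k<N}\log\Big(1+\frac{h\,b^\top f^\circ(Y_k)}{\sqrt N}\Big)=\frac h{\sqrt N}\sum_{k<N}b^\top f^\circ(Y_k)-\frac{h^2\varsigma^2}2+o_P(1),
$$
where we used $\pi_N\to\pi^*$. The martingale argument above shows that $N^{-1/2}\sum_{k<N}b^\top f^\circ(Y_k)$ converges in law to $N(0,\varsigma^2)$. So the model is locally asymptotically normal with information $\varsigma^2$.

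Hájek's convolution theorem [23] states the following for a locally asymptotically normal model with information $\mathcal I$ and a target with derivative $\dot\varphi$. The limit law of any regular estimator is the convolution of $N(0,\dot\varphi^2/\mathcal I)$ with some probability law. Here $\dot\varphi=\mathcal I=\varsigma^2$, which gives the bound. ∎
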